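# Boolean Combinations of Halfspaces Reduce to Convex Optimization in Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction from classification to stochastic convex optimization (SCO) assigns a convex loss in $d$ variables to each labeled example, so that every near-minimizer of the expected loss decodes to an accurate classifier. Chornomaz, Moran and Waknine showed that the least dimension of an exact reduction is essentially the sign-rank, and they left open how the approximate versions of the two quantities are related. We prove that, for finite classes, bounded approximate sign-rank implies bounded SCO dimension. This follows from a stronger statement: on any finite subset of $\mathbb R^n$, one convex program in

$$(k/\beta)^{O(n\log^3 2n)}$$

variables learns all Boolean functions of $k$ halfspaces to excess error $\beta$, under every distribution and with arbitrary label noise. The bound does not involve the number of points, their margin or their bit length. Its exponent is optimal up to the logarithmic factor. The main tool shows that a sequence of adaptively chosen convex programs can be merged into a single one with no additional variables. It also yields a boosting theorem for convex reductions.

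## 1 Introduction

Classifiers are commonly trained by replacing the number of mistakes with a convex loss. Halfspaces are the model case. If a halfspace in $\mathbb R^n$ labels the data correctly, then minimizing the hinge loss over $n+1$ variables finds an accurate classifier, however many points there are and however close they come to the boundary. This argument fails when the labels come from an intersection of two halfspaces, and it fails for a single halfspace when some labels are wrong.

To see what can be done instead, consider a threshold on the line with arbitrary label noise. We may first compute a few quantiles of the inputs, and then choose the best label on each interval between consecutive quantiles. The threshold splits only one interval, so the result is nearly as good as the best threshold. Each step is a small convex program. However, the second loss depends on the solution of the first program, and it is not convex in that solution. In higher dimension there is a further difficulty, since points can accumulate near subspaces at many different scales and coordinate quantiles no longer give a useful partition.

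### 1.1 How Many Convex Variables?

Chornomaz, Moran and Waknine (2025) formalized reductions from classification to SCO and called the least possible number of variables the *SCO dimension* of a class. They proved that it is at least the VC dimension. The hinge loss shows that it is at most the sign-rank, which is the least dimension in which the class can be represented by homogeneous halfspaces. They call a reduction exact if realizable distributions have optimal convex loss zero, and they show that for finite classes and exact reductions the two dimensions agree up to an additive 1.

They also introduced the *approximate sign-rank*, for which the halfspaces may misclassify a fixed fraction of each realizable distribution, and they left the approximate form of the equivalence open. In particular:

> Does a class of bounded approximate sign-rank reduce to convex optimization in bounded dimension?

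Their example separating approximate from exact sign-rank is the majority of three halfspaces in $\mathbb R^n$. Even for this class, we know of no earlier bound on the SCO dimension that depends on $n$ alone.

### 1.2 Contributions

We answer the question affirmatively for all finite classes. We also determine the worst-case dimension needed to learn Boolean functions of $k$ halfspaces agnostically, up to a factor $O(\log^3 2n)$ in the exponent. The upper bound applies to semialgebraic classes of bounded complexity and to every fixed ReLU architecture.

Earlier convex formulations depend on the data in ways that ours does not. Polynomial threshold representations of intersections of halfspaces have a degree that grows with the size of the weights (Beigel et al., 1995; Klivans et al., 2004). Sign-rank can increase under intersection (Bun et al., 2021), and Hatami et al. (2022) ask whether it stays bounded. The convex formulation of two-layer networks by Pilanci and Ergen (2020) grows with the number of examples. Under noise, convex margin losses fail even for one halfspace (Long and Servedio, 2010; Ben-David et al., 2012), while polynomial regression needs assumptions on the input distribution (Kalai et al., 2008).

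Our proof uses several known ideas. Weights on separated scales impose priorities within one objective, as in lexicographic programming (Sherali and Soyster, 1983) and convex clustering (Chi and Steinerberger, 2019). In those settings each term is already convex, whereas here the separation must also create convexity. Radial isotropy is due to Tyler (1987) and Forster (2002), and Diakonikolas et al. (2021) used it to remove the dependence on bit length from the sample complexity of learning noisy halfspaces. Our tradeoff between the size of a margin and the fraction of points attaining it follows Hopkins et al. (2020). The partition we construct plays the role of a simplicial partition (Matoušek, 1992). The new point is that such a partition can be found by convex minimization in a number of variables independent of the point set.

### 1.3 Outline

Section 2 gives the definitions and main results. Section 3 states two lemmas, and Section 4 proves them and the main upper bound. Section 5 treats boosting, approximate sign-rank and networks. Section 6 discusses what remains open. The lower bounds are proved in the Appendix.

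## 2 Setup and Overview of Main Results

### 2.1 Reductions

Let $X$ be finite, let $Z=X\times\{\pm1\}$, and let $\mathcal C\subseteq\{\pm1\}^X$. For a distribution $p$ on $Z$, write

$$\operatorname{err}_p(h)=\Pr_p[h(x)\ne y],\qquad \operatorname{opt}(p)=\min_{c\in\mathcal C}\operatorname{err}_p(c).$$

We call $p$ *realizable* if $\operatorname{opt}(p)=0$. Let $\mathcal P$ be either the set of realizable distributions or the set of all distributions.

Following Chornomaz et al. (2025), a *reduction of dimension $d$* consists of a convex set $W\subseteq\mathbb R^d$, convex losses $L_z:W\to[0,\infty)$ for $z\in Z$, a number $\alpha>0$, and a map $w\mapsto h_w\in\{\pm1\}^X$. Put $L_p=\mathbb E_{z\sim p}L_z$, and call $w$ *$\alpha$-optimal* for $p$ if $L_p(w)\le\inf_WL_p+\alpha$. The reduction has *error $\beta$* if

$$\operatorname{err}_p(h_w)\le\operatorname{opt}(p)+\beta$$

whenever $p\in\mathcal P$ and $w$ is $\alpha$-optimal for $p$. The least dimension of such a reduction is denoted by $\mathrm{SCO}_\beta(\mathcal C)$ for realizable distributions and by $\mathrm{SCO}^{\rm ag}_\beta(\mathcal C)$ for all distributions.

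For $X\subset\mathbb R^n$, let $\mathcal H_k(X)$ consist of the functions $B(h_1,\dots,h_k)$, where each $h_i$ is the $\pm1$ indicator of an open or closed affine halfspace and $B$ is any Boolean function.

A class has *$\rho$-sign-rank* at most $n$ if there is a map $\varphi:X\to\mathbb R^n$ such that, for every realizable $p$, some homogeneous halfspace $h$ has $\operatorname{err}_p(h\circ\varphi)\le\rho$.

### 2.2 Procedures

A *procedure* is a finite sequence of *rounds*. Round $t$ has a nonempty compact convex domain $W_t\subset\mathbb R^{d_t}$ and, for each $z\in Z$, a loss

$$f_t(u_1,\dots,u_t;z)$$

that is continuous on $W_1\times\dots\times W_t$ and convex in $u_t$. It need not be convex in the earlier variables. The *dimension* of the procedure is $\sum_td_t$.

Write $f_t(\,\cdot\,;p)$ for the expected loss. A point $u=(u_1,\dots,u_T)$ is a *run* for $p$ if every $u_t$ minimizes $f_t(u_{<t},\cdot\,;p)$ over $W_t$. It is an *$\eta$-run* if every $u_t$ minimizes this function up to an additive $\eta$.

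### 2.3 Main Results

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $n,k\ge1$ and $0<\beta<1/2$.*

*(i) Every finite $X\subset\mathbb R^n$ satisfies*

$$\mathrm{SCO}^{\rm ag}_\beta(\mathcal H_k(X))\le(k/\beta)^{Cn\log^32n}.$$

*(ii) If $k/\beta\ge(Cn)^4$, then some finite $X\subset\mathbb R^n$ satisfies*

$$\mathrm{SCO}^{\rm ag}_\beta(\mathcal H_k(X))\ge(k/\beta)^{n/8}.$$

**Theorem 2.** *Let $0<\beta,\gamma<1/2$. If a class $\mathcal C$ on a finite domain has $(1/2-\gamma)$-sign-rank at most $n$, then*

$$\mathrm{SCO}_\beta(\mathcal C)\le(1/\gamma)^{Cn\log^32n}\,\log(1/\beta).$$

**Remarks.**

1. The losses depend on $X$, but not on the distribution or the target concept. They can be taken smooth and strongly convex on a compact domain.
2. The decoded classifier is deterministic. It need not belong to the class.
3. The theorems count variables and make no claim about running time. The accuracy $\alpha$, relative to the size of the losses, deteriorates with $X$. The next statement shows that in Theorem 1 neither this feature nor the restriction on the domain can simply be dropped.

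**Proposition 3.** *For all $d$, $M$ and $\beta<1/2$ there is an $N$ with the following property. If $X\subset\mathbb R$ is finite and $|X|>N$, then $\mathcal H_1(X)$ has no agnostic reduction of dimension $d$ and error $\beta$ with $\inf_WL_p\le M\alpha$ for all $p$. Consequently, half-lines on the whole real line have no agnostic reduction of finite dimension and error below $1/2$.*

## 3 Two Lemmas

The first lemma says that adaptivity costs no variables.

**Lemma 4 (Merging).** *Consider a procedure of dimension $d$ and any map $u\mapsto h_u\in\{\pm1\}^X$. Suppose that $\operatorname{err}_p(h_u)\le\operatorname{opt}(p)+\beta_0$ for every $p\in\mathcal P$ and every run $u$ for $p$. Then for every $\beta>\beta_0$ there is a reduction of dimension $d$ and error $\beta$.*

We may therefore design procedures instead of single programs. Ours will look for coordinates in which the data, projected onto the unit sphere, have a substantial component in every direction. The second lemma lets us add one coordinate at a time.

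**Lemma 5 (Geometric lemma).** *Let $v$ be a random unit vector in $\mathbb R^j$ with $\mathbb E\,vv^\top=I/j$. Let $s$ be a real random variable, almost surely nonzero, with*

$$\mathbb E\,[\operatorname{sign}(s)\,v]=0,\qquad \mathbb E\,\frac{s^2}{1+s^2}=\frac1{4j}.\tag{3.1}$$

*Then the unit vector $\zeta=(v,s)/\sqrt{1+s^2}$ satisfies $\mathbb E\,\zeta\zeta^\top\succeq I/(116j^2)$.*

Both conditions in (3.1) are optimality conditions of convex programs. The first holds for the residual of a least absolute deviation regression, and the second fixes the scale of that residual. No moment assumption is made on $s$, which is why the number of scales in the data plays no role.

## 4 Proofs

### 4.1 Merging Lemma

Let $W=\prod_tW_t$. We proceed in three steps.

*Step 1: approximate runs suffice.* For each $a\in W$ there is an $\eta_a>0$ such that the following holds: if $p\in\mathcal P$ has an $\eta_a$-run within distance $\eta_a$ of $a$, then $\operatorname{err}_p(h_a)\le\operatorname{opt}(p)+\beta$.

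Indeed, $\mathcal P$ is compact and the suboptimality in each round is continuous in $(p,u)$. A sequence of counterexamples with $\eta_a\to0$ would therefore produce a $p\in\mathcal P$ for which $a$ is a run and $h_a$ has excess error at least $\beta>\beta_0$.

Cover $W$ by finitely many of the open balls $B(a,\eta_a)$, and let $\eta$ be the least of their radii. Decode $u$ as $h_a$ for one of these balls that contains $u$. Then every $\eta$-run is decoded with excess error at most $\beta$.

*Step 2: smoothing.* For each $t$ and $z$ we construct a smooth $g_t(\,\cdot\,;z)$ with $|g_t-f_t|\le\eta/4$ on the domain and $\nabla^2_{u_t}g_t\succeq\sigma I$, for some $\sigma>0$.

Take a sufficiently fine smooth partition of unity $\{\chi_i\}$ on $W_1\times\dots\times W_{t-1}$, with centers $a_i$ in that set. Each continuous convex function $f_t(a_i,\cdot\,;z)$ is uniformly approximated on $W_t$ by a maximum of finitely many affine functions. It is therefore approximated by a smooth convex log-sum-exp function $\phi_{i,z}$. For small $\sigma$, the function

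$$g_t=\sum_i\chi_i(u_{<t})\,\phi_{i,z}(u_t)+\frac\sigma2\|u_t\|^2$$

has the required properties.

*Step 3: separating the scales.* Let $M\ge1$ bound the oscillations and the Hessian norms of all the $g_t$ on $W$. We choose $1=\varepsilon_1\ge\varepsilon_2\ge\dots\ge\varepsilon_T>0$ in turn and set $G_t=\sum_{i\le t}\varepsilon_ig_i$.

Suppose that $\nabla^2G_{t-1}\succeq mI$ in the variables $u_{<t}$, for some $m>0$ and all $z$. Consider a direction $(a,b)$, where $b$ corresponds to $u_t$. The Hessian form of $G_t$ in this direction is at least

$$m\|a\|^2+\varepsilon_t\big(\sigma\|b\|^2-2M\|a\|\|b\|-M\|a\|^2\big)\ \ge\ \Big(m-\varepsilon_tM-\frac{2\varepsilon_tM^2}{\sigma}\Big)\|a\|^2+\frac{\varepsilon_t\sigma}2\|b\|^2.$$

Thus $G_t$ is strongly convex in all its variables once $\varepsilon_t$ is small enough. We also require $\varepsilon_tM\le\varepsilon_{t-1}\eta/(4T)$.

Let $L_z$ be $G_T(\,\cdot\,;z)$ plus a constant that makes it nonnegative, and let $\alpha=\varepsilon_T\eta/4$. Suppose that $u$ is $\alpha$-optimal for $p$, and let $\Delta_t$ be the suboptimality of $u_t$ for $g_t(u_{<t},\cdot\,;p)$. Replacing $u_t$ by a minimizer leaves the earlier terms unchanged and increases each later term $\varepsilon_ig_i$ by at most $\varepsilon_iM$. Hence

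$$\varepsilon_t\Delta_t\le\alpha+\sum_{i>t}\varepsilon_iM\le\varepsilon_t\eta/2.$$

Since $|g_t-f_t|\le\eta/4$, the point $u$ is an $\eta$-run, and Step 1 applies. ∎

### 4.2 Geometric Lemma

Fix $(b,b_0)\in\mathbb R^j\times\mathbb R$, where we may assume $b_0\ge0$. Let $N$ be the $L^2$ norm of $\langle(b,b_0),\zeta\rangle$, put $c=(1+s^2)^{-1/2}$, and let $G$ be the event $s\langle b,v\rangle\ge0$.

Since $\langle b,v\rangle^2\le\|b\|\,|\langle b,v\rangle|$, we have $\mathbb E|\langle b,v\rangle|\ge\|b\|/j$. The first condition in (3.1) then gives

$$\mathbb E\big[\mathbf 1_G|\langle b,v\rangle|\big]=\tfrac12\,\mathbb E|\langle b,v\rangle|\ge\frac{\|b\|}{2j}.$$

On $G$ the terms $\langle b,v\rangle$ and $b_0s$ do not cancel, so

$$|\langle(b,b_0),\zeta\rangle|\ge c^2|\langle b,v\rangle|\ge|\langle b,v\rangle|-(1-c^2)\|b\|.$$

The second condition says that $\mathbb E(1-c^2)=1/(4j)$. It follows that $N\ge\|b\|/(4j)$.

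Next, $cs$ has $L^2$ norm $1/(2\sqrt j)$, and the triangle inequality gives $b_0/(2\sqrt j)\le N+\|b\|/\sqrt j$. Therefore $b_0\le10jN$, and $\|b\|^2+b_0^2\le116j^2N^2$. ∎

### 4.3 Main Theorem

**Outline.** We construct a procedure and apply Lemma 4.

1. We replace each point by a small ball, so that hyperplanes have probability zero.
2. We show that half of any sufficiently heavy part of the distribution can be split into $2(n+1)$ pieces, each isotropic in its own coordinates.
3. We send each point down a tree by repeatedly sketching its direction in these coordinates. The leaf it reaches predicts its side of any given hyperplane.
4. We choose the best labels for the leaves and round.

**Smearing the points.** Halfspaces cut out finitely many subsets of $X$. For each such subset, fix a halfspace that cuts it out and whose boundary misses $X$. Choose closed balls $K_x$ of equal radius around the points $x\in X$ that miss all these boundaries, and let $K=\bigcup_xK_x$.

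Given $(x,y)\sim p$, draw $\xi$ uniformly from $K_x$, and let $\mu$ be the law of $\xi$. Its density is bounded by a constant $\Lambda$ independent of $p$. We will specify most losses as continuous functions of $(u,\xi)$. The loss of the example $(x,y)$ is then the average over $K_x$, and the expected loss is the integral against $\mu$.

Suppose that some rounds have been defined, with joint domain $W$. We use the following terms.

- A *weight* is a continuous function $\omega:W\times K\to[0,1]$. At a given $u$, its mass is $\mu(\omega)=\int\omega\,d\mu$, and $\mathbb E_\omega$ denotes expectation under $\omega\,d\mu/\mu(\omega)$.
- A *frame of order $j$* is a continuous map $A:W\to GL_j(\mathbb R)$, where $1\le j\le r:=n+1$. It defines the unit vector
$$v_A=\frac{A\xi^{(j)}}{\|A\xi^{(j)}\|},\qquad \xi^{(j)}=(1,\xi_1,\dots,\xi_{j-1}).$$
- The pair $(\omega,A)$ is *isotropic* if $\mathbb E_\omega v_Av_A^\top=I/j$.

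Weights, frames and losses are defined for all $u\in W$ and do not depend on $p$. Statements about masses and isotropy concern runs only.

**Lemma 6.** *Given a weight $\omega$ and $\tau>0$, one can append rounds of total dimension $(2n)^{O(n)}$ and define weights $\omega_1,\dots,\omega_{2r}$ with $\sum_i\omega_i\le\omega$, and frames $A_1,\dots,A_{2r}$ of order $r$, such that the following holds. For every $p$ and every run with $\mu(\omega)\ge\tau$, each pair $(\omega_i,A_i)$ is isotropic and $\sum_i\mu(\omega_i)\ge\mu(\omega)/2$.*

*Proof.* We first describe two operations.

*Whitening.* Given a weight $\omega$, a frame $A$ of order $j$ and $0<\kappa\le1$, append a round with a symmetric matrix variable $\kappa I\preceq M\preceq I$ and loss $\omega\|M-v_Av_A^\top\|_F^2$. Set

$$A'=M^{-1/2}A,\qquad \omega'=\kappa\,\|M^{-1/2}v_A\|^2\,\omega\le\omega.$$

If $\mu(\omega)>0$ and $\mathbb E_\omega v_Av_A^\top\succeq\kappa I$, then $M=\mathbb E_\omega v_Av_A^\top$ in every run. In that case

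$$\int\omega'\,v_{A'}v_{A'}^\top\,d\mu=\kappa\,\mu(\omega)\,I.$$

Thus $(\omega',A')$ is isotropic, and taking traces gives $\mu(\omega')=j\kappa\,\mu(\omega)$.

*Repetition.* A *$\theta$-extraction* is a construction that, for any $\omega$ and $\tau$, appends rounds and returns a weight $\omega'\le\omega$ and a frame of order $r$. In runs with $\mu(\omega)\ge\tau$, the returned pair must be isotropic with mass exactly $\theta\mu(\omega)$.

Apply such a construction $N=\lceil1/\theta\rceil$ times, each time to what remains of $\omega$ and with threshold $(1-\theta)^N\tau$. This gives $N$ isotropic pieces of masses $\theta(1-\theta)^{i-1}\mu(\omega)$, whose sum is at least $\mu(\omega)/2$. It therefore suffices to construct a $1/(2r)$-extraction of dimension $(2n)^{O(n)}$.

*A small piece.* We first construct a $\theta_0$-extraction, where

$$\theta_0=\prod_{j=1}^n\frac{j+1}{116j^2}\ge(116n)^{-n}.$$

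The given weight is isotropic with the frame $A=1$ of order 1. Suppose that we have reached a pair $(\omega,A)$ of order $j\le n$ that is isotropic, with mass at least $\theta_0\tau$, in the runs under consideration. Write $v=v_A$ and $t=\xi_j/\|A\xi^{(j)}\|$.

Append a round with variable $a\in\mathbb R^j$ and loss $\omega|q|$, where $q=t-\langle a,v\rangle$. Its domain is the ball of radius $1+2j\max|t|$, the maximum being over $W\times K$.

When the other coordinates are fixed, the condition $|q|\le\delta$ confines $\xi_j$ to an interval of length at most $2\delta\max\|A\xi^{(j)}\|$. The measure defining $\mathbb E_\omega$ has density at most $\Lambda/(\theta_0\tau)$ on the bounded set $K$. Hence

$$\Pr\nolimits_\omega[\,|q|\le\delta\,]\le\Lambda'\delta\tag{4.1}$$

for a constant $\Lambda'$ that does not depend on $p$, on the run or on $a$. In particular, the expected loss is differentiable in $a$. Comparing a minimizer with $a=0$ gives

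$$\|a\|/j\le\mathbb E_\omega|\langle a,v\rangle|\le2\max|t|.$$

The minimizer is thus interior, and $\mathbb E_\omega[\operatorname{sign}(q)\,v]=0$.

Append a second round with variable $\lambda\in[-R,R]$ and the convex loss

$$\omega\cdot\Big(\tfrac12\log(1+e^{2\lambda}q^2)-\frac{\lambda}{4j}\Big).$$

With $s=e^\lambda q$, the derivative of the normalized expected loss is $\mathbb E_\omega[s^2/(1+s^2)]-1/(4j)$. Choose $R$ so that $e^{-2R}\max q^2<1/(4j)$ and $\Lambda'e^{-R}<1/2$. The derivative is then negative at $-R$. It is positive at $R$, because there (4.1) gives $|s|>1$ with probability greater than $1/2$. So it vanishes in a run, and both conditions in (3.1) hold.

The frame

$$\widetilde A=\begin{pmatrix}A&0\\-e^\lambda a^\top A&e^\lambda\end{pmatrix}$$

satisfies $v_{\widetilde A}=(v,s)/\sqrt{1+s^2}$. By Lemma 5 we may whiten it with $\kappa=1/(116j^2)$. The result is an isotropic pair of order $j+1$, and the mass is multiplied by $(j+1)/(116j^2)$. Doing this for $j=1,\dots,n$ gives a $\theta_0$-extraction of dimension at most $r^3$.

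*A large piece.* Repeat the $\theta_0$-extraction to obtain pairs $(\omega_i,A_i)$ for $i\le\lceil1/\theta_0\rceil$. Let $\pi_i$ be the constants proportional to $(1-\theta_0)^{i-1}$ with sum 1, and let $\Sigma_i=(A_i^\top A_i)^{-1}$. Consider

$$\Phi(P)=\sum_i\pi_i\log\operatorname{tr}(P\Sigma_i)\qquad\text{on }\{P\succ0:\det P=1\}.$$

The eigenvalues of the $\Sigma_i$ are bounded above and away from zero on $W$. Hence the set $\{\Phi\le\Phi(I)\}$ lies in a compact set independent of $u$.

Any two distinct points of the domain of $\Phi$ are joined by a curve $P^{1/2}e^{tY}P^{1/2}$ with $Y\ne0$ symmetric and traceless. Along this curve, each logarithm has the form $\log\sum_lc_le^{ty_l}$, where all $c_l>0$ and the $y_l$ are not all equal. It is therefore strictly convex in $t$. So $\Phi$ has a unique minimizer $P$, which depends continuously on $u$, and $A=P^{1/2}$ is a frame. No round is needed to define it.

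Put $B_i=AA_i^{-1}$, so that $B_iB_i^\top=P^{1/2}\Sigma_iP^{1/2}$. Stationarity in every traceless direction $Y$ gives

$$\sum_i\pi_i\frac{B_iB_i^\top}{\|B_i\|_F^2}=\frac Ir.$$

We have $v_A=B_iv_{A_i}/\|B_iv_{A_i}\|$ and $\|B_iv_{A_i}\|\le\|B_i\|_F$. In a run with $\mu(\omega)\ge\tau$, the masses $\mu(\omega_i)$ are proportional to the $\pi_i$ and sum to at least $\mu(\omega)/2$. Therefore

$$\int\omega\,v_Av_A^\top\,d\mu\ \succeq\ \sum_i\frac{\mu(\omega_i)}{r}\,\frac{B_iB_i^\top}{\|B_i\|_F^2}\ \succeq\ \frac{\mu(\omega)}{2r^2}\,I.$$

Whitening $(\omega,A)$ with $\kappa=1/(2r^2)$ completes a $1/(2r)$-extraction. Its dimension is at most $\lceil1/\theta_0\rceil r^3+r^2=(2n)^{O(n)}$. ∎

**Lemma 7.** *For $0<\epsilon<1/2$ there are a procedure and weights $\omega_\nu$ with $\sum_\nu\omega_\nu=1$ that have the following properties. The dimension and the number of weights are at most $\epsilon^{-O(n\log^32n)}$. For every $p$, every run and every halfspace $h$, there are signs $\sigma_\nu$ such that*

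$$\sum_\nu\int\omega_\nu\,\mathbf 1[h(\xi)\ne\sigma_\nu]\,d\mu\le\epsilon.$$

*Proof.* *Sketching a unit vector.* We use a continuous, discretized form of $\ell_2$ sampling (see Clarkson et al., 2012). Given a unit vector $v\in\mathbb R^r$, choose an index $i$ with probability $q_i=(v_i^2+1/r)/2$. Then round $v_i/q_i$ without bias to an adjacent integer $m$. We call $Y=me_i$ a *symbol*.

Since $|v_i|/q_i\le\sqrt r$, there are at most $r(2r+1)$ symbols. Their probabilities are continuous in $v$. For every unit vector $b$,

$$\mathbb E\langle b,Y\rangle=\langle b,v\rangle,\qquad \mathbb E\langle b,Y\rangle^2\le\sum_ib_i^2\Big(\frac{v_i^2}{q_i}+\frac{q_i}4\Big)\le\frac94.$$

Let $\delta=1/(512r)$, let $g$ be the least odd integer with $g\ge8\log(1/\delta)$, and let $\ell=36g$. Given $2^s\ell$ independent symbols, split them into $g$ equal groups, and let $\hat a$ be the median of the group means of $\langle b,Y\rangle$. By Chebyshev's inequality, each group mean errs by $\frac12 2^{-s/2}$ or more with probability at most $1/4$. Hoeffding's inequality gives

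$$\Pr\big[\,|\hat a-\langle b,v\rangle|\ge\tfrac122^{-s/2}\big]\le e^{-g/8}\le\delta.\tag{4.2}$$

*The tree.* Define the integer $S$ by $2r\le2^S<4r$, and put

$$D=\lceil256\,r\log(4/\epsilon)\rceil,\qquad \Gamma=(S+2)D.$$

A *message* is either blank, with cost 0, or consists of an index $i\le2r$ followed by $2^s\ell$ symbols for some level $0\le s\le S$, with cost $2^s$. The nodes of the tree are sequences of messages, and children are obtained by appending one message. A node is a leaf as soon as it has $D$ messages or its total cost exceeds $\Gamma$.

Every node is a word of length at most $D+\ell(\Gamma+2^S)$ over an alphabet of size $O(r^2)$. So the number $J$ of nodes satisfies

$$\log J=O\big(n\log^3(2n)\log(1/\epsilon)\big).$$

Let $\tau=\epsilon/(4J)$.

The root has weight 1. Working down from the root, apply Lemma 6 to the weight $\omega$ of each internal node. The child with message $(i,Y_1,\dots,Y_{2^s\ell})$ receives the weight

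$$\omega_i\,2^{-s-1}\prod_l\Pr[Y_l\mid v_{A_i}],$$

and the blank child receives the rest of $\omega$. The total dimension is at most $J(2n)^{O(n)}$, and the leaf weights sum to 1.

Fix $p$ and a run. The weights describe a random path: draw $\xi\sim\mu$, and at each node choose a child with probability proportional to its weight at $\xi$. Given that the path reaches a node of weight $\omega$, the law of $\xi$ is $\omega\,d\mu/\mu(\omega)$.

Two events are unlikely. First, the path visits a node of mass below $\tau$ with probability at most $J\tau=\epsilon/4$. Second, the cost $c$ of a step lies in $[0,2^S]$ and has conditional mean at most $(S+1)/2$. The conditional mean of $e^{c/2^S}$ is thus at most $e^{(S+1)/2^S}$. By Markov's inequality, the total cost exceeds $\Gamma$ with probability at most $e^{-D/(4r)}\le\epsilon/4$.

Call the path *regular* if neither event occurs. A regular path has exactly $D$ steps.

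*Votes.* Fix a halfspace $h$. For each frame $A_i$ at each node there is a unit vector $b$ such that $h(\xi)$ is almost surely the sign of $a=\langle b,v_{A_i}\rangle$. A message with index $i$ and level $s$ casts the *vote* $\operatorname{sign}(\hat a)$ if $|\hat a|\ge\frac122^{-s/2}$. Otherwise it casts no vote, and neither does a blank message. The votes along a path are determined by its leaf $\nu$. Let $\sigma_\nu$ be their majority, with ties broken arbitrarily.

By (4.2), given $\xi$ and the past, a step casts a wrong vote with probability at most $\delta$. The number $V_-$ of wrong votes therefore satisfies $\mathbb E\,e^{V_-}\le e^{2\delta D}$, and

$$\Pr\Big[V_-\ge\frac D{128r}\Big]\le e^{-D/(256r)}\le\frac\epsilon4.\tag{4.3}$$

To bound the number $V$ of all votes from below, we condition on the current node only. Suppose that it is internal and has mass at least $\tau$.

If $a^2\ge2^{-S}$, then the least level $s\ge0$ with $2^{-s}\le a^2$ is chosen with probability $2^{-s-1}\ge a^2/4$. By (4.2), that level produces a vote with probability at least $1/2$. So, given $\xi$ and its piece, a vote is cast with probability at least $(a^2-2^{-S})/8$.

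On each piece, $\mathbb E_{\omega_i}a^2=1/r$, and the pieces carry at least half the mass of the node. A vote is therefore cast with conditional probability at least $p_0=1/(32r)$. Multiplying over the steps,

$$\mathbb E\big[e^{-V}\mathbf 1_{\rm regular}\big]\le\big(1-(1-e^{-1})p_0\big)^D\le e^{-5p_0D/8}.$$

It follows that

$$\Pr\Big[\text{the path is regular and }V\le\frac D{64r}\Big]\le e^{-D/(256r)}\le\frac\epsilon4.\tag{4.4}$$

On a regular path outside the events in (4.3) and (4.4), fewer than half the votes are wrong, so $\sigma_\nu=h(\xi)$. The four exceptional probabilities sum to at most $\epsilon$. ∎

*Proof of Theorem 1(i).* Apply Lemma 7 with $\epsilon=\beta/(4k)$, and let $\bar\omega_\nu(x)$ be the average of $\omega_\nu$ over $K_x$. Append a round with one variable $\sigma_\nu\in[-1,1]$ for each leaf and with loss

$$\frac{1-yF(x)}2,\qquad F(x)=\sum_\nu\sigma_\nu\bar\omega_\nu(x)\in[-1,1].$$

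Let $c=B(h_1,\dots,h_k)$ be optimal for $p$. We may take the $h_i$ among the halfspaces fixed at the start, so that they are constant on every ball $K_x$. Lemma 7 gives leaf signs for each $h_i$. Applying $B$ to them gives leaf signs that disagree with $c(x)$ with probability at most $k\epsilon$. For any choice of signs, the expected loss is the probability that the sign of the random leaf differs from $y$. Hence every run satisfies

$$\mathbb E_p\frac{1-yF(x)}2\le\operatorname{opt}(p)+\frac\beta4.\tag{4.5}$$

It remains to round $F$. Let $m=\lceil4/\beta\rceil$, let $t_i=-1+(2i-1)/m$ for $1\le i\le m$, and let

$$\psi(s)=\min\{1,\max\{0,1-ms/2\}\}.$$

The continuous function $\psi(y(F(x)-t_i))$ bounds the error indicator of $\operatorname{sign}(F-t_i)$ from above. It is nonzero only when $yt_i>yF(x)-2/m$, which holds for at most $\frac m2(1-yF(x))+2$ indices. By (4.5), its expectation, averaged over $i$, is at most $\operatorname{opt}(p)+3\beta/4$.

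Append a last round whose variable is a probability vector $\pi\in\mathbb R^m$ and whose loss is $\sum_i\pi_i\psi(y(F(x)-t_i))$. Output $\operatorname{sign}(F-t_i)$ for the first $i$ with $\pi_i>0$. In a run this index minimizes the expectation, so the output has excess error at most $3\beta/4$.

The procedure has dimension $(k/\beta)^{O(n\log^32n)}$, and Lemma 4 turns it into a reduction of error $\beta$. ∎

## 5 Extensions of the Main Theorem

### 5.1 Boosting

Lemma 4 also turns a complete execution of AdaBoost (Freund and Schapire, 1997) into one convex program.

**Theorem 8.** *For every class $\mathcal C$ on a finite domain and all $0<\beta,\gamma<1/2$,*

$$\mathrm{SCO}_\beta(\mathcal C)\le\Big\lceil\frac{\log(2/\beta)}{2\gamma^2}\Big\rceil\,\mathrm{SCO}_{1/2-\gamma}(\mathcal C).$$

A general reduction need not have a compact domain or continuous losses, so we first restrict it.

**Lemma 9.** *For every reduction on a finite domain there is a polytope $P$ in the relative interior of $W$ such that $\min_PL_p\le\inf_WL_p+\alpha/2$ for all distributions $p$. The losses are continuous on $P$.*

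*Proof.* By convexity, the infimum of $L_p$ over $W$ equals its infimum over the relative interior, where the losses are continuous. For each $p$, choose $w_p$ in the relative interior with $L_p(w_p)<\inf L_p+\alpha/2$.

For any $0<t<1$, all $q$ near $p$ satisfy $q\ge(1-t)p$ coordinatewise. As the losses are nonnegative, this gives $\inf L_q\ge(1-t)\inf L_p$. So the strict inequality for $w_p$ persists on a neighborhood of $p$. Finitely many such neighborhoods cover the simplex, and we take $P$ to be the convex hull of the corresponding points. ∎

*Proof of Theorem 8.* Take a reduction of error $1/2-\gamma$ and its polytope $P$. Choose points $w_i\in P$ and a finite continuous partition of unity $\{\chi_i\}$ such that $|L_z(w)-L_z(w_i)|\le\alpha/2$ for all $z$ whenever $\chi_i(w)>0$. Put

$$H_w=\sum_i\chi_i(w)h_{w_i}\in[-1,1]^X.$$

If $q$ is realizable and $w$ minimizes $L_q$ over $P$, then every $w_i$ that contributes to $H_w$ is $\alpha$-optimal. Hence $\mathbb E_q[yH_w(x)]\ge2\gamma$.

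Define $\eta$ by $\tanh\eta=2\gamma$, and let $F_t=\eta\sum_{i\le t}H_{u_i}$. Round $t$ has domain $P$ and loss

$$e^{-yF_{t-1}(x)}L_{(x,y)}(u_t).$$

In a run for a realizable $p$, the point $u_t$ minimizes $L_q$ for a reweighting $q$ of $p$, which is again realizable. Since $e^{-\eta s}\le\cosh\eta-s\sinh\eta$ on $[-1,1]$, each round multiplies $\mathbb E_pe^{-yF_t(x)}$ by at most

$$\cosh\eta-2\gamma\sinh\eta=\sqrt{1-4\gamma^2}\le e^{-2\gamma^2}.$$

After the stated number $T$ of rounds, $\operatorname{sign}(F_T)$ has error at most $\beta/2$. Lemma 4 completes the proof. ∎

### 5.2 Approximate Sign-Rank

*Proof of Theorem 2.* Let $\varphi:X\to\mathbb R^n$ be the representation. Apply Theorem 1(i) to $\mathcal H_1(\varphi(X))$ with error $\gamma/2$, and compose the losses and the output with $\varphi$. For every realizable $p$, the best halfspace has error at most $1/2-\gamma$. We thus obtain a reduction for $\mathcal C$ of error $1/2-\gamma/2$ and dimension $(2/\gamma)^{O(n\log^32n)}$. Now apply Theorem 8. ∎

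### 5.3 Networks and Semialgebraic Classes

Theorem 1(i) with error $1/4$, followed by Theorem 8, gives

$$\mathrm{SCO}_\beta(\mathcal H_k(X))\le(2k)^{O(n\log^32n)}\log(1/\beta).$$

This covers intersections and majorities of halfspaces, and threshold networks of any depth with $k$ units in the first layer. Boolean functions of $k$ polynomial inequalities of degree $\Delta$ are covered by passing to monomials, which replaces $n$ by $\binom{n+\Delta}{n}-1$.

Now consider the sign of a ReLU network with $n$ inputs and $L$ hidden layers of width $m$. Once the activation pattern of the earlier layers is fixed, the inputs to the next layer are $m$ affine functions, and these produce at most $(m+1)^n$ patterns. The network is therefore a Boolean function of at most

$$m\sum_{i=0}^{L-1}(m+1)^{ni}+(m+1)^{nL}\le2(m+1)^{nL}$$

halfspaces. For fixed input dimension and depth, the number of convex variables is polynomial in the width, on every finite domain and with no bound on the weights.

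## 6 Discussion

A single convex program can carry out any sequence of convex programs that depend continuously on earlier answers. Regression and rescaling steps of this kind adapt to the geometry of a distribution, however many scales it has. For this reason the dimension in Theorem 1 is governed by $n$, $k$ and $\beta$ alone.

Several questions remain. We do not know whether the factor $\log^32n$ is needed in Theorem 1, or whether the exponential dependence on $n$ is needed in Theorem 2 when $\gamma$ is constant. Proposition 3 uses noisy distributions, so it leaves open whether realizable intersections of halfspaces have a finite-dimensional reduction on all of $\mathbb R^n$. Finally, our argument relies on linear structure. It does not cover networks with transcendental activations or arbitrary classes of bounded VC dimension.

## Appendix A: Proof of Theorem 1(ii)

Put $R=\sqrt{k/\beta}\ge(Cn)^2$. Then $k\ge R$ or $1/\beta\ge R$.

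**The case $k\ge R$.** Choose one point in each cell of an arrangement of $k$ hyperplanes in general position. The resulting set $X$ is shattered by $\mathcal H_k(X)$ and has at least $(k/n)^n\ge R^{n/2}$ points. Theorem 1 of Chornomaz et al. (2025) states that a realizable reduction with finite-valued losses and error below $1/2$ has dimension at least the VC dimension. This proves the claim in this case.

**The case $1/\beta\ge R$.** Let $m=\lfloor1/(72n\beta)\rfloor$ and $X=\{0,\dots,m-1\}^n$. Expectations and norms below refer to the uniform measure on $X$. Take an agnostic reduction of dimension $d$ and error $\beta$, with the polytope $P$ of Lemma 9. For $g:X\to[-1,1]$, put

$$p_g(x,y)=\frac{1+yg(x)}{2|X|}.$$

We use the subgradient argument of Ramaswamy and Agarwal (2016). Let $w$ minimize $L_{p_0}$ over $P$. Working in the affine hull of $W$, there are subgradients $s_z\in\partial L_z(w)$ such that $\langle\mathbb E_{p_0}s_z,w'-w\rangle\ge0$ for all $w'\in P$. Let $V\subseteq\mathbb R^X$ be spanned by the constants and the coordinates of $x\mapsto s_{(x,1)}-s_{(x,-1)}$. Its dimension $d'$ is at most $d+1$.

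If $g\perp V$ and $|g|\le1$, the same subgradients show that $w$ minimizes both $L_{p_g}$ and $L_{p_{-g}}$ over $P$. The errors of $h_w$ under these two distributions sum to 1. For any halfspace $h$, each of the two optimal errors is at most $(1-|\mathbb E\,gh|)/2$. Thus $|\mathbb E\,gh|\le2\beta$, and $g$ has correlation at most $\beta$ in absolute value with every $0/1$ indicator of a halfspace.

The $m^n$ functions

$$\phi_a(x)=\cos\frac{2\pi\langle a,x\rangle}m+\sin\frac{2\pi\langle a,x\rangle}m,\qquad a\in X,$$

are orthonormal and bounded by $\sqrt2$. By telescoping in the integer $\langle a,x\rangle$, each is a constant plus a combination of halfspace indicators whose coefficients have absolute sum at most $9nm$. Hence $|\mathbb E\,g\phi_a|\le1/8$ for all $g$ as above. By duality there is an $f_a\in V$ with $\|f_a-\phi_a\|_1\le1/8$.

Let $e_1,\dots,e_{d'}$ be an Auerbach basis of $V$ in $L^1$, and let $e=\sum_i|e_i|$. Then $\mathbb E\,e=d'$, and $|f|\le\|f\|_1\,e$ pointwise for every $f\in V$. The set $E=\{e\le8d'\}$ has measure at least $7/8$, so

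$$\langle f_a\mathbf 1_E,\phi_a\rangle\ge1-\frac28-\frac{\sqrt2}8>\frac12,\qquad \|f_a\mathbf 1_E\|_2^2\le8d'\|f_a\|_1^2\le11d'.$$

The projection of each $\phi_a$ onto the space $\mathbf 1_EV$ therefore has squared norm at least $1/(44d')$. These squared norms sum to at most $d'$, which gives $d+1\ge m^{n/2}/7$. For large $C$ we have $m\ge196\sqrt R$, and so $d\ge R^{n/4}=(k/\beta)^{n/8}$. ∎

## Appendix B: Proof of Proposition 3

Suppose that such a reduction exists, and rescale the losses so that $\alpha=1$. Let $\delta=1/2-\beta$, and let $p_0$ be uniform on $Z$. For $x\ne x'$, let $p$ be $\delta p_0$ plus mass $(1-\delta)/2$ on each of $(x,1)$ and $(x',-1)$. Let $p'$ be obtained from $p$ by flipping all labels.

Both optimal errors equal $\delta/2$, while the two errors of any classifier sum to 1. Since $(1-\delta)/2>\beta$, no point can be 1-optimal for both $p$ and $p'$. We will find such a point when $X$ is large.

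Let $P$ be the polytope of Lemma 9. The minimizers over $P$ of all these expected losses lie in

$$Q=\{w\in P:L_{p_0}(w)\le(M+1)/\delta\}.$$

If $Q$ is a single point, we are done. Otherwise, by John's theorem, we choose affine coordinates on its affine hull in which $B(0,1)\subseteq Q\subseteq B(0,d)$. By Markov's inequality, for at least half of the points $x$ the average of $L_{(x,1)}+L_{(x,-1)}$ over $Q$ is at most $M'=4(M+1)/\delta$. We use only these points.

A convex function is at most its average over a ball around the point of evaluation. So the losses of these points are at most $M'(d/\rho)^d$ at distance at least $\rho$ from the boundary of $Q$, for $0<\rho\le1$. In particular,

$$L_p(0)\le M'':=M+1+M'd^d.$$

Put $\eta=1/(4M'')$ and $Q'=(1-\eta)Q$. By convexity, $\min_{Q'}L_p\le\inf_WL_p+3/4$, and the same holds for $p'$.

The losses are bounded on the $\eta/2$-neighborhood of $Q'$, and hence Lipschitz on $Q'$, with constants that depend only on $d$, $M$ and $\beta$. If $|X|$ is large enough, the pigeonhole principle gives $x\ne x'$ with $|L_{(x,y)}-L_{(x',y)}|\le1/8$ on $Q'$ for both labels $y$. Then $|L_p-L_{p'}|\le1/8$ on $Q'$, so a minimizer of $L_p$ over $Q'$ is 1-optimal for both distributions. This is a contradiction.

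For the last assertion, fix $w_0\in W$. Since $\mathbb R$ is uncountable, there is an $M$ such that infinitely many $x$ satisfy $L_{(x,\pm1)}(w_0)\le M\alpha$. Restricting the reduction to $N+1$ of these points contradicts the first assertion. ∎
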